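\documentclass[10pt,final,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}[1]{|||#1|||}

\begin{document}

\title{Sharp Mean-Square Exponents for Distributed Block-Coordinate Krasnosel'ski\u{\i}-Mann Iterations with Uniform Sampling and Local Power Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast the error-free distributed block-coordinate Krasnosel'ski\u{\i}-Mann (D-BKM) iteration of Li and Feng approaches, in mean square, the common fixed points of $N$ nonexpansive operators over uniformly jointly strongly connected networks. Suppose first that the operators are power regular within unit distance of the solution set. This covers boundedly power regular families with a bounded solution set, and all piecewise affine families in finite dimension. If all blocks have the same activation probability and the relaxation parameter is $\alpha\in(0,1)$, the mean-square error after $k$ iterations is proved to be $O(k^{-2(1-\alpha)/\alpha})$ on every network. Examples in $\R^3$ with two agents and two blocks show that no larger exponent holds for all such networks and samplings. On each given doubly stochastic network with $N\ge2$, when every agent updates one uniformly chosen block out of at least two, the best exponent is $(2N+o(1))/\alpha$ as $\alpha\to0$, whatever the mixing rate. Unless all blocks are always updated, no network gives a linear mean-square rate for all such problems, and under bounded power regularity alone the convergence in probability can be arbitrarily slow.
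\end{abstract}

\section{Introduction}\label{s1}

Many tasks in multi-agent networks amount to finding a point that is fixed by several operators, each known to one agent only. Fullmer and Morse \cite{FM} treated paracontractions in Euclidean spaces. Li and Feng \cite{LF} treated nonexpansive operators in Hilbert spaces, by combining neighbor averaging with the Krasnosel'ski\u{\i}-Mann (KM) iteration. They also let each agent update only a random set of coordinate blocks, as Combettes and Pesquet \cite{CP1} had done for one agent. Without evaluation errors, this algorithm is called the D-BKM iteration.

To obtain rates, Li and Feng introduced an error bound called bounded power regularity. Under this condition and for small relaxation parameters, they stated the rate $O(k^{-\ln(1/\xi)})$, where $\xi$ is the mixing rate of the network, both for full updates and, in mean square, for the D-BKM iteration \cite[Theorems 3 and 5]{LF}. The centralized KM iteration is linearly convergent under the corresponding condition \cite{BNP}, so they attributed the power law to communication and asked, for full updates, whether it can be made linear \cite[Remark 3]{LF}.

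For random block updates of this type, the linear rates in expectation that we know of use a hypothesis on the whole region that the iterates can reach. Combettes and Pesquet \cite{CP2} assume a strict quasi-contraction, and Latafat, Freris and Patrinos \cite{LFP} assume global metric subregularity. Alacaoglu, Fercoq and Cevher \cite{AFC} assume that the iterates stay in the region of subregularity, and they identify rare distant excursions as the obstacle to dropping this assumption. The recent framework of Yang et al.\ \cite{YJLY} gives expected rates under global error bounds and almost sure rates under local ones, for algorithms that decrease a merit function along every path.

It is known in other settings that multiplicative noise produces distant excursions with power-law probability. This goes back to Kesten \cite{Kes}, and G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite{GSZ} related the tail index of stochastic gradient descent on quadratics to its step and batch sizes. Our examples use the same mechanism. The aim here is to find how heavy the tails can be over \emph{all} nonexpansive operators, and which rate they permit. It turns out that a power law is the true mean-square behavior of the D-BKM iteration, but that its source is block sampling rather than communication. The contributions are the following, all for networks satisfying Assumption \ref{a1} below.

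\begin{enumerate}
\item For equal activation probabilities and relaxation parameters at most $\alpha$, the iterates have bounded moments of order $2/\alpha$. If the operators are power regular within unit distance of the solution set, the mean-square error is $O(k^{-2(1-\alpha)/\alpha})$. For every $\alpha\in(0,1)$, both exponents are the best possible over this class of networks and samplings.
\item Under the same regularity, with one uniformly chosen block out of at least two, the best exponent on any given doubly stochastic network of $N\ge2$ agents is $(2N+o(1))/\alpha$ as $\alpha\to0$. For $N=1$ it is determined within a factor of two.
\item For every network, all admissible relaxation parameters, and every sampling that sometimes omits a block, the best exponent is positive and finite. Under bounded power regularity alone there is no rate at all, so the rate in \cite[Theorem 5]{LF} needs an additional hypothesis.
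\end{enumerate}

Section \ref{s2} fixes the setting. Section \ref{s3} presents the exponent that holds for all networks, and Section \ref{s4} considers a given network. The proofs are collected in Section \ref{s5}, and Section \ref{s6} lists what remains open.

\section{Preliminaries and Problem Statement}\label{s2}

{\em Notations:} The space $\mathcal H=\mathcal H_1\oplus\cdots\oplus\mathcal H_m$ is a sum of separable real Hilbert spaces, called blocks, and $[N]:=\{1,\dots,N\}$. We write $d_X$ and $P_X$ for the distance to and the projection onto a closed convex set $X$, and $Id$ for the identity. A map is piecewise affine if it is affine on each of finitely many polyhedra covering its domain. The letters $c,C$ denote positive deterministic constants that do not depend on $k$ and may change from line to line.

Agent $i\in[N]$ holds a nonexpansive operator $F_i:\mathcal H\to\mathcal H$, and $X^*:=\cap_i Fix(F_i)$ is nonempty. Starting from deterministic points $x_{i,0}$, the D-BKM iteration is
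\begin{align}
\hat x_{i,k}=\sum_{j=1}^N a_{ij,k}x_{j,k},\qquad
x_{i,k+1}=\hat x_{i,k}+\alpha_{i,k}B_{i,k}\big(F_i(\hat x_{i,k})-\hat x_{i,k}\big).\label{iter}
\end{align}
The matrices $A_k=(a_{ij,k})$ and the parameters $\alpha_{i,k}\in[\underline\alpha,\alpha_c]\subset(0,1)$ are deterministic. The $B_{i,k}$ are independent copies of an operator $B$ that multiplies block $l$ by $b_l$, where $b$ is a random element of $\{0,1\}^m\setminus\{0\}$ with $p_l:=\Prob(b_l=1)>0$. Expectation given the draws made before time $k$ is denoted by $\E_k$. As in \cite{CP1,LF}, put $p_0:=\min_l p_l$ and $\tn{x}^2:=\sum_l\|x_l\|^2/p_l$, so that $\|x\|\le\tn{x}\le\|x\|/\sqrt{p_0}$.

The sampling is called \emph{uniform} if $p_1=\dots=p_m$. It is \emph{single-block} if $m\ge2$ and exactly one block, chosen uniformly, is active. It is \emph{partial} if $\Prob(b=(1,\dots,1))<1$.

\begin{assumption}[Network \cite{LF}]\label{a1}
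Each $A_k$ is row-stochastic with positive diagonal, and its positive entries are at least $\underline a>0$. For some integer $Q\ge 1$ and all $k\ge0$, the union of the graphs of $A_{k+1},\dots,A_{k+Q}$ is strongly connected.
\end{assumption}

\begin{lemma}[\cite{Xie}; Lemma 1 of \cite{LF}]\label{l1}
Under Assumption \ref{a1}, let $a_{ij}^{t:k}$ be the entries of $A_{t-1}\cdots A_k$, which is $I$ for $t=k$. There are probability vectors $\pi_k$ and constants $\varpi,\underline\pi>0$, $\xi\in(0,1)$ such that, for all $i,j$ and $t\ge k$,
\[
|a_{ij}^{t:k}-\pi_{j,k}|\le\varpi\xi^{t-k},\qquad \pi_{i,k}\ge\underline\pi,\qquad \pi_k^\top=\pi_{k+1}^\top A_k .
\]
\end{lemma}

Set $\bar x_k:=\sum_i\pi_{i,k}x_{i,k}=\sum_i\pi_{i,k+1}\hat x_{i,k}$. If all $A_k$ are doubly stochastic, then $\pi_{i,k}=1/N$. If the rows of $A_k$ coincide, they equal $\pi_k^\top$, and $\hat x_{i,k}=\bar x_k$.

The error is measured by
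\[
D_k:=\min_{x^*\in X^*}\Big(\sum_{i}\|x_{i,k}-x^*\|^2\Big)^{1/2}\ \ge\ d_{X^*}(\bar x_k).
\]
In \cite{LF} the iterates are compared with $\tilde x_k:=\sum_i\pi_{i,k}P_{X^*}(x_{i,k})$. The two measures are equivalent, because $D_k^2\le\sum_i\|x_{i,k}-\tilde x_k\|^2\le4ND_k^2$.

Power regularity \cite[Definition 2]{LF} is the inequality
\begin{align}
d_{X^*}(x)\le\kappa\sum_{i=1}^N\|x-F_i(x)\|.\label{pr}
\end{align}

\begin{assumption}[Bounded power regularity \cite{LF}]\label{a2}
On each bounded set, (\ref{pr}) holds with some $\kappa$.
\end{assumption}

\begin{assumption}[Local power regularity]\label{a3}
On the set $\{x:d_{X^*}(x)\le1\}$, (\ref{pr}) holds with some $\kappa$.
\end{assumption}

Assumption \ref{a2} implies Assumption \ref{a3} when $X^*$ is bounded. The next fact needs no boundedness.

\begin{lemma}\label{l2}
Piecewise affine $F_1,\dots,F_N$ in finite dimension with $X^*\neq\emptyset$ satisfy Assumptions \ref{a2} and \ref{a3}.
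\end{lemma}
\begin{proof}
A set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz at every point \cite{Rob}. Apply this at $0$ to the inverse of $x\mapsto(x-F_i(x))_{i}$. It gives $\kappa,\epsilon>0$ such that (\ref{pr}) holds whenever the sum in it is at most $\epsilon$. On $\{d_{X^*}\le R\}$, (\ref{pr}) then holds with constant $\max\{\kappa,R/\epsilon\}$.
\end{proof}

The problem is to determine the following quantity.

\begin{definition}\label{d1}
A \emph{scheme} $\Sigma$ consists of a network satisfying Assumption \ref{a1}, the parameters $\alpha_{i,k}$, and the law of $b$. Its \emph{exponent} $\gamma(\Sigma)$ is the supremum of all $\gamma\ge0$ such that $\E D_k^2=O(k^{-\gamma})$ for all spaces, all initial points, and all nonexpansive operators satisfying Assumption \ref{a3}. The implied constant may depend on all these data.
\end{definition}

\section{The Worst-Case Exponent of the D-BKM Iteration}\label{s3}

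The usual analysis of (\ref{iter}) controls second moments. The first result controls higher moments and converts them into a rate.

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, iteration (\ref{iter}) has the following properties.
\begin{enumerate}
\item If the sampling is uniform, then $\sum_i\pi_{i,k}\|x_{i,k}-x^*\|^{2/\alpha_c}$ is a supermartingale for every $x^*\in X^*$.
\item If the sampling is uniform and Assumption \ref{a3} holds, then
\[
\E D_k^2=O\big(k^{-2(1-\alpha_c)/\alpha_c}\big).
\]
\item For any sampling, Assumption \ref{a3} gives $\E D_k^2=O(k^{-\gamma})$ with $\gamma=\min\{2,\,p_0(1-\alpha_c)/(8\alpha_c)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{s5.1}.
\end{proof}

The next result gives the matching examples.

\begin{theorem}\label{t2}
Let $N=2$, $\alpha_{i,k}\equiv\alpha\in(0,1)$, and let the sampling be single-block. Let both rows of $A_k$ be $(1-\delta,\delta)$ for even $k$ and $(\delta,1-\delta)$ for odd $k$. If
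\[
\gamma>\frac{2(1-\alpha)}{\alpha}+1-\frac2m
\]
and $\delta>0$ is small enough, then there are piecewise affine nonexpansive operators on $\R^{m+1}$ with $X^*=\{0\}$, and initial points, such that for all large $k$
\begin{align}
\Prob(D_k\ge k)\ge ck^{-2-\gamma},\qquad\text{and hence}\qquad \E D_k^2\ge ck^{-\gamma}.\label{slow}
\end{align}
Consequently, over all schemes with uniform sampling and $\alpha_{i,k}\equiv\alpha$,
\begin{align}
\inf_\Sigma\gamma(\Sigma)=\frac{2(1-\alpha)}{\alpha}.\label{inf}
\end{align}
\end{theorem}
\begin{proof}
See Section \ref{s5.2}.
\end{proof}

\begin{remark}
With $m=2$, (\ref{slow}) provides for every $q>2/\alpha$ an example in $\R^3$ with $\E D_k^q\to\infty$. Thus the moment order in Theorem \ref{t1} is sharp too. Unrelaxed block updates of firmly nonexpansive operators $T_i$ correspond to $F_i=2T_i-Id$ and $\alpha=1/2$. For them the critical moment is the fourth, and the worst-case exponent is $2$. Note also that the networks in Theorem \ref{t2} satisfy Lemma \ref{l1} with $\varpi=1$ and every $\xi\in(0,1)$, so slow mixing plays no role in (\ref{slow}).
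\end{remark}

Individual trajectories behave much better than their mean. The following routine by-product of our estimates is recorded for comparison.

\begin{proposition}\label{p1}
Under Assumptions \ref{a1} and \ref{a2}, $\limsup_k D_k^{1/k}<1$ almost surely.
\end{proposition}
\begin{proof}
See Section \ref{s5.1}.
\end{proof}

\section{The D-BKM Iteration over a Given Network}\label{s4}

The network in Theorem \ref{t2} was chosen adversarially. We now fix the network and consider first small relaxation parameters, which is the regime of \cite[Theorem 5]{LF}.

\begin{theorem}\label{t3}
Fix a network satisfying Assumption \ref{a1} with all $A_k$ doubly stochastic, and fix $m\ge2$. Let $\Sigma_\alpha$ be the scheme with single-block sampling and $\alpha_{i,k}\equiv\alpha$.
\begin{enumerate}
\item If $N\ge2$, then $\lim_{\alpha\to0}\alpha\,\gamma(\Sigma_\alpha)=2N$.
\item If $N=1$, then $2(1-\alpha)/\alpha\le\gamma(\Sigma_\alpha)\le4(1-\alpha)/\alpha$ for every $\alpha\in(0,1)$.
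\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{s5.2}.
\end{proof}

\begin{remark}
To leading order, the exponent in part 1) depends neither on the topology nor on the number of blocks. It grows linearly with $N$ because the agents draw their blocks independently, and averaging reduces the resulting noise. Part 2) concerns the centralized iteration of \cite{CP1}.
\end{remark}

The last result applies to every scheme that really uses block updates.

\begin{theorem}\label{t4}
Let $\Sigma$ be any scheme with partial sampling.
\begin{enumerate}
\item Some piecewise affine problem on $\R^{m+1}$ with $X^*=\{0\}$ satisfies (\ref{slow}) with a finite $\gamma$. In particular, $0<\gamma(\Sigma)<\infty$.
\item For every positive sequence $\rho_k\to0$, there are nonexpansive operators on $\R^{m+2}$ satisfying Assumption \ref{a2}, and initial points, such that $\Prob(D_k\ge1)\ge\rho_k$ for all large $k$.
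\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{s5.2}.
\end{proof}

\begin{remark}
The argument for \cite[Theorem 5]{LF} uses the constant of (\ref{pr}) on a fixed ball containing all iterates. The iterates are bounded almost surely, but the bound is random and such a ball need not exist. Theorem \ref{t4} shows that reducing the relaxation parameters cannot restore the stated mean-square rate under Assumptions \ref{a1} and \ref{a2} alone. This does not affect the results of \cite{LF} for full updates.
\end{remark}

\section{Convergence Analysis: Proofs of Theorems \ref{t1}--\ref{t4}}\label{s5}

Assumption \ref{a1} is in force throughout this section.

\subsection{Proofs of Theorem \ref{t1} and Proposition \ref{p1}}\label{s5.1}

We begin with an elementary comparison of means.

\begin{lemma}\label{l3}
For $s\ge1$ and $a\ge h\ge0$,
\[
\Big(\frac{(a+h)^s+(a-h)^s}{2}\Big)^{1/s}\le sa-(s-1)\sqrt{a^2-h^2}.
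\]
\end{lemma}
\begin{proof}
By homogeneity and continuity, take $a\pm h=e^{\pm t}$ with $t\ge0$. The claim becomes $s^{-1}\ln\cosh(st)\le\ln(1+s(\cosh t-1))$, with equality at $t=0$. With $T:=\tanh(st/2)$ and $\tau:=\tanh(t/2)$, the derivatives of the two sides are
\[
\frac{2T}{1+T^2}\qquad\text{and}\qquad\frac{2s\tau}{1+(2s-1)\tau^2}.
\]
Concavity gives $T\le s\tau$. If $s\tau\le1$, the first derivative is therefore at most $2s\tau/(1+s^2\tau^2)$, which is at most the second since $s^2\ge2s-1$. If $s\tau>1$, the second is at least $1$, because $2s\tau-1-(2s-1)\tau^2=(1-\tau)((2s-1)\tau-1)\ge0$. The first never exceeds $1$.
\end{proof}

The exponent $2/\alpha$ comes from the next lemma.

\begin{lemma}\label{l4}
Let $\|v\|\le\|u\|=1$, $\alpha\in(0,1)$, $u^+:=u+\alpha B(v-u)$, and $Y:=\|u^+\|^2-1$.
\begin{enumerate}
\item For uniform sampling, $\E\|u^+\|^q\le1$ whenever $0<q\le2/\alpha$.
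\item For uniform sampling, $\E e^{\lambda Y}\le1$ whenever $0\le\lambda\le(1-\alpha)/\alpha$.
\item For any sampling, $\E\tn{u^+}^q\le\tn{u}^q$ whenever $0\le q-2\le\min\{2,\,p_0(1-\alpha)/(8\alpha)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_l\equiv p$. Put $y:=u+\alpha(v-u)$ and $\Delta_l:=\|y_l\|^2-\|u_l\|^2$, and define
\[
\Lambda_\pm:=\sum_l\max\{\pm\Delta_l,0\},\qquad Y_\pm:=\sum_l b_l\max\{\pm\Delta_l,0\}.
\]
Then $Y=Y_+-Y_-$, $0\le Y_\pm\le\Lambda_\pm$, $\E Y_\pm=p\Lambda_\pm$, and $\Lambda_-\le1$. Let $f$ be convex on $[-1,\infty)$ with $f(0)=0$. The points $Y$ and $0$ lie in $[-Y_-,Y_+]$ and have the same sum as its endpoints, so $f(Y)\le f(Y_+)+f(-Y_-)$. Bounding $f$ by its chords on $[0,\Lambda_+]$ and $[-\Lambda_-,0]$ gives
\begin{align}
\E f(Y)\le p\big(f(\Lambda_+)+f(-\Lambda_-)\big).\label{two}
\end{align}

Put $s:=1/\alpha$, $a:=(1+\|y\|^2)/2$, $h:=(\Lambda_++\Lambda_-)/2$, and $g:=\|y-u\|^2$. Then $1+\Lambda_+=a+h$ and $1-\Lambda_-=a-h$. We have $\|y\|^2\le1-\alpha(1-\alpha)\|v-u\|^2$, and the Cauchy-Schwarz inequality gives $2h=\sum_l|\langle y_l-u_l,y_l+u_l\rangle|\le\|y-u\|\|y+u\|$. Since $\|y+u\|^2=4a-g$, these two bounds read
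\begin{align}
a+\frac{(s-1)g}{2}\le1,\qquad h^2\le ag-\frac{g^2}{4}.\label{ah}
\end{align}
The second bound yields $\sqrt{a^2-h^2}\ge a-g/2$. By the first, the right side in Lemma \ref{l3} is then at most $1$. Hence (\ref{two}) with $f(t)=(1+t)^s-1$ proves 1) for $q=2/\alpha$, and Jensen's inequality covers smaller $q$.

By (\ref{ah}) we also have $h^2\le g$. For $0\le\lambda\le s-1$, it follows that
\[
e^{\lambda\Lambda_+}+e^{-\lambda\Lambda_-}=2e^{\lambda(a-1)}\cosh(\lambda h)\le2e^{-\lambda(s-1)g/2+\lambda^2g/2}\le2.
\]
Thus (\ref{two}) with $f(t)=e^{\lambda t}-1$ proves 2).

For 3), rescale so that $\tn u=1$, and put $Y':=\tn{u^+}^2-1$ and $\zeta:=\tn{B(v-u)}$. Then $\zeta\le2/\sqrt{p_0}$, $\E\zeta^2=\|v-u\|^2$, and $|Y'|\le\alpha\zeta(2+\alpha\zeta)\le4\alpha\zeta/\sqrt{p_0}$. Moreover,
\[
\E Y'=2\alpha\langle u,v-u\rangle+\alpha^2\|v-u\|^2\le-\alpha(1-\alpha)\|v-u\|^2.
\]
For $r:=q/2-1\in[0,1]$, Bernoulli's inequality gives $(1+Y')^{1+r}\le(1+Y')(1+rY')$. The expectation of the right side is at most $1-(\alpha(1-\alpha)-16r\alpha^2/p_0)\|v-u\|^2\le1$.
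\end{proof}

Next, define
\[
W_k:=\min_{x^*\in X^*}\sum_i\pi_{i,k}\tn{x_{i,k}-x^*}^2,\qquad\text{so that}\qquad \underline\pi D_k^2\le W_k\le D_k^2/p_0 .
\]
Far from $X^*$, squared residuals only guarantee a constant decrease of $W_k$. The sharp rate needs a decrease of order $\sqrt{W_k}$, which will come from the monotonicity of $Id-F_i$.

\begin{lemma}\label{l5}
The sequence $W_k$ is a supermartingale. Under Assumption \ref{a3},
\begin{align}
\E_kW_{k+Q+1}\le W_k-\frac{cW_k}{1+\sqrt{W_k}}.\label{drift}
\end{align}
Under Assumption \ref{a2}, for each $R$ there is $c_R\in(0,1)$ such that $\E_kW_{k+Q+1}\le(1-c_R)W_k$ whenever $\|\bar x_k\|\le R$.
\end{lemma}
\begin{proof}
Condition on the past at time $k$. Let $x^*$ be the projection of $\bar x_k$ onto $X^*$ in the norm $\tn{\cdot}$, and let $\rho:=\tn{\bar x_k-x^*}$. This $x^*$ attains the minimum in $W_k$, and
\begin{align}
W_k=\rho^2+\sum_i\pi_{i,k}\tn{x_{i,k}-\bar x_k}^2.\label{var}
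\end{align}
Put $G_i:=Id-F_i$ and $h_i(x):=\langle G_i(x),x-x^*\rangle$. Nonexpansiveness shows that $G_i$ is monotone and $2$-Lipschitz, and that $\|G_i(x)\|^2\le2h_i(x)$. Expanding the square in (\ref{iter}) gives, for $t\ge k$,
\begin{align*}
\E_t\tn{x_{i,t+1}-x^*}^2&\le\tn{\hat x_{i,t}-x^*}^2-2\alpha_{i,t}(1-\alpha_{i,t})h_i(\hat x_{i,t}),\\
\tn{\hat x_{i,t}-x^*}^2&=\sum_ja_{ij,t}\big(\tn{x_{j,t}-x^*}^2-\tn{x_{j,t}-\hat x_{i,t}}^2\big).
\end{align*}
Weight these by $\pi_{i,t+1}$ and sum over $i$. The case $t=k$ gives the supermartingale property. Summing also over $t$ gives
\begin{align}
\E_kW_{k+Q+1}\le W_k-c\,\E_kS,\qquad S:=\sum_{t=k}^{k+Q}\sum_i\Big(h_i(\hat x_{i,t})+\sum_ja_{ij,t}\|x_{j,t}-\hat x_{i,t}\|^2\Big).\label{S}
\end{align}

We bound $S$ from below along every path. For $k\le t\le k+Q$, link $\hat x_{i,t}$ to $x_{i,t+1}$ and to every $x_{j,t}$ with $a_{ij,t}>0$. Linked points are within $C\sqrt S$ of each other, and by Assumption \ref{a1} the links form a connected graph with a bounded number of vertices. Therefore
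\begin{align}
\|x_{i,k}-\bar x_k\|+\|\hat x_{i,k}-\bar x_k\|\le C\sqrt S.\label{cons}
\end{align}
For $\lambda\ge1$, put $w:=x^*+(\bar x_k-x^*)/\lambda$ and $w_i:=x^*+(\hat x_{i,k}-x^*)/\lambda$. Monotonicity along the ray from $x^*$ gives
\[
S\ge h_i(\hat x_{i,k})\ge\lambda h_i(w_i)\ge\frac\lambda2\|G_i(w_i)\|^2.
\]
Together with (\ref{cons}), this yields $\|G_i(w)\|\le C\sqrt{S/\lambda}$. The point $x^*$ is also the $\tn{\cdot}$-projection of $w$, so $\sqrt{p_0}\,\rho/\lambda\le d_{X^*}(w)\le\rho/\lambda$. If (\ref{pr}) holds at $w$, we obtain $\rho^2\le C\kappa^2\lambda S$, and then (\ref{var}) and (\ref{cons}) give
\[
W_k\le C(1+\kappa^2)\lambda S.
\]
Under Assumption \ref{a3}, take $\lambda=\max\{1,\rho\}\le1+\sqrt{W_k}$. Under Assumption \ref{a2}, take $\lambda=1$. Both claims now follow from (\ref{S}).
\end{proof}

The passage from (\ref{drift}) to a rate is an interpolation of the kind used for polynomially ergodic Markov chains \cite{JR}.

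\begin{lemma}\label{l6}
Under Assumption \ref{a3}, if $q>2$ and $\sup_k\E D_k^q<\infty$, then $\E D_k^2=O(k^{2-q})$.
\end{lemma}
\begin{proof}
With $\gamma:=q-2$, H\"older's inequality gives
\[
\E W_k\le\Big(\E\frac{W_k}{1+\sqrt{W_k}}\Big)^{\frac{\gamma}{\gamma+1}}\Big(\E\big[W_k(1+\sqrt{W_k})^\gamma\big]\Big)^{\frac1{\gamma+1}},
\]
and the last factor is bounded. By (\ref{drift}), the numbers $u_j:=\E W_{j(Q+1)}$ satisfy $u_{j+1}\le u_j-cu_j^{1+1/\gamma}$. While they are positive, convexity of $u\mapsto u^{-1/\gamma}$ gives $u_{j+1}^{-1/\gamma}\ge u_j^{-1/\gamma}+c/\gamma$. Hence $u_j=O(j^{-\gamma})$. This suffices because $\E W_k$ is nonincreasing.
\end{proof}

{\em Proof of Theorem \ref{t1}:} Let $q=2/\alpha_c$. Apply Lemma \ref{l4}.1), after scaling, to $u=\hat x_{i,k}-x^*$ and $v=F_i(\hat x_{i,k})-x^*$. With convexity, this gives
\[
\E_k\|x_{i,k+1}-x^*\|^q\le\|\hat x_{i,k}-x^*\|^q\le\sum_ja_{ij,k}\|x_{j,k}-x^*\|^q.
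\]
Weighting by $\pi_{i,k+1}$ and summing proves 1). Since $\pi_{i,k}\ge\underline\pi$, the moments $\E D_k^q$ are bounded, and Lemma \ref{l6} proves 2). For 3), repeat the argument with the norm $\tn{\cdot}$ and Lemma \ref{l4}.3).
\hfill\rule{2mm}{2mm}

{\em Proof of Proposition \ref{p1}:} Let $\Omega_j$ be the event that $\|\bar x_t\|\le R$ for all $t\le j(Q+1)$. Lemma \ref{l5} and induction give $\E[W_k1_{\Omega_j}]\le(1-c_R)^jW_0$ for $k\ge j(Q+1)$. By Markov's inequality and the Borel-Cantelli lemma, $W_k$ decays geometrically almost surely on $\cap_j\Omega_j$. The nonnegative supermartingale $\sum_i\pi_{i,k}\tn{x_{i,k}-x^*}^2$ is almost surely bounded, so almost every path lies in $\cap_j\Omega_j$ for some integer $R$.
\hfill\rule{2mm}{2mm}

\subsection{Proofs of Theorems \ref{t2}--\ref{t4}}\label{s5.2}

Theorem \ref{t3} requires one more moment bound, which uses the independence of the agents' draws.

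\begin{lemma}\label{l7}
Let the sampling be uniform, $\bar\pi:=\sup_{i,k}\pi_{i,k}$, and $0<\beta<1/\bar\pi$. There is $\alpha_0>0$, depending only on $\beta$ and the network, such that $\alpha_c\le\alpha_0$ implies $\sup_k\E D_k^{2\beta/\alpha_c}<\infty$.
\end{lemma}
\begin{proof}
Assume $0\in X^*$ after a translation. Put $U_k:=\sum_i\pi_{i,k}\|x_{i,k}\|^2$, $\mu_k:=\max_i\|x_{i,k}\|$, and $s:=\beta/\alpha_c$. Choose $\delta\in(0,1/4)$ such that $\omega:=\bar\pi(1+\delta)^2/(1-2\delta)^2$ satisfies $\beta\omega<1$. Let $\varepsilon:=\underline\pi\delta^2/8$, and choose $n\ge1$ and then $\alpha_0$ so that
\[
N\varpi\xi^n\le\varepsilon,\qquad(1+2\alpha_0)^n\le1+\varepsilon,\qquad\beta\omega\le1-\alpha_0.
\]
We have $\max_i\|x_{i,t+1}-\hat x_{i,t}\|\le2\alpha_c\mu_t$, and these bounds sum to at most $\varepsilon\mu_k$ over $k\le t<k+n$. Hence, for $k\le t\le k+n$ and along every path,
\[
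\mu_t\le(1+\varepsilon)\mu_k,\qquad\|\bar x_t-\bar x_k\|\le\varepsilon\mu_k,\qquad\|x_{i,k+n}-\bar x_k\|\le2\varepsilon\mu_k,
\]
where the last bound uses Lemma \ref{l1}.

Suppose first that $\|\bar x_k\|\le(1-\delta)\mu_k$. Some agent is then at distance at least $\delta\mu_k$ from $\bar x_k$, so
\[
U_k\ge\|\bar x_k\|^2+8\varepsilon\mu_k^2\ge(\|\bar x_k\|+2\varepsilon\mu_k)^2\ge U_{k+n}.
\]
Otherwise, $\sqrt{U_t}\ge\|\bar x_t\|\ge(1-2\delta)\mu_k>0$ for $k\le t<k+n$. The weights $\omega_i:=\pi_{i,t+1}\|\hat x_{i,t}\|^2/U_t$ then satisfy $\omega_i\le\omega$ and $\sum_i\omega_i\le1$. Write $\|x_{i,t+1}\|^2=(1+Y_i)\|\hat x_{i,t}\|^2$, with $Y_i=0$ if $\hat x_{i,t}=0$. It follows that
\[
(U_{t+1}/U_t)^s\le\Big(1+\sum_i\omega_iY_i\Big)^s\le\prod_ie^{s\omega_iY_i}.
\]
The $Y_i$ are conditionally independent, and $s\omega_i\le(1-\alpha_c)/\alpha_c$. Lemma \ref{l4}.2) therefore gives $\E_tU_{t+1}^s\le U_t^s$.

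In both cases $\E_kU_{k+n}^s\le U_k^s$. The claim follows because $U_0,\dots,U_{n-1}$ are bounded and $\underline\pi D_k^2\le U_k$.
\end{proof}

We turn to the examples, which all have the same three parts. Block updates of a planar rotation occasionally enlarge a variable $z$. A projection records the size of $z$ in a second variable $y$. A map $\Gamma$ then returns $y$ to the solution set at bounded speed.

{\em The operators.} Let the sampling be partial, and number the blocks so that $\Prob(b_1\ne b_2)>0$. For $n\in\{1,2\}$, write $x=(z,y,x')\in\R^2\times\R^n\times\R^{m-2}$, with coordinates indicated by superscripts. The first block is $(z^{(1)},y)$, the second is $z^{(2)}$, and the others are the coordinates of $x'$. Call $\Gamma:\R^n\to\R^n$ \emph{admissible} if it is nonexpansive, $\Gamma(0)=0$, $\Gamma(\R^n_+)\subset\R^n_+$, and $\|\Gamma(y)-y\|\le1$ for all $y$. With $K_0:=8N\varpi/(1-\xi)$, let
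\[
0<\theta\le\min\Big\{\frac{1-\xi}{8},\frac1{2K_0}\Big\},\qquad J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\mathcal C:=\{(z,y):y^{(1)}\ge\theta^2(|z^{(1)}|+|z^{(2)}|)\}.
\]
Define the nonexpansive operators
\[
F^\pm(z,y,x'):=\big(e^{\pm\theta J}z',\,\Gamma(y'),\,0\big),\qquad(z',y'):=P_{\mathcal C}(z,y).
\]
The projection strictly reduces the norm of points outside $\mathcal C$, so
\begin{align}
Fix(F^\pm)=\{(0,y,0):y^{(1)}\ge0,\ \Gamma(y)=y\}.\label{fix}
\end{align}
The optimality conditions of the projection give $y'=y+\mu e_1$ and $\|z'-z\|\le\sqrt2\theta^2\mu$ for some $\mu\ge0$, where $e_1$ is the first unit vector. If $y^{(1)}\ge0$, then $\mu\le d_{\mathcal C}(z,y)\le\sqrt2\theta^2\|z\|$, and thus
\begin{align}
\|z'-z\|\le2\theta^4\|z\|.\label{proj}
\end{align}

Agent $1$ holds $F^+$. Agent $2$, if present, holds either $F^-$ or $Id$, and all others hold $Id$. Put $\varsigma_i=1,-1,0$ according as agent $i$ holds $F^+$, $F^-$, or $Id$. Every agent starts from $z=(1,0)$, $y=0$, $x'=0$. Since $y$ lies in one block,
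\begin{align}
y_{i,k+1}\ \text{is a convex combination of}\ \hat y_{i,k}\ \text{and}\ \Gamma(\hat y_{i,k}+\mu e_1)\ \text{for some}\ \mu\ge0.\label{yup}
\end{align}
In particular $y_{i,k}\in\R^n_+$, so (\ref{proj}) always applies. All estimates on $z$ below are uniform in $\Gamma$.

{\em The averaged dynamics.} We claim that, along every path,
\begin{align}
\max_i\|z_{i,k}-\bar z_k\|\le K_0\alpha_c\theta\|\bar z_k\|\le\tfrac12\|\bar z_k\|.\label{rel}
\end{align}
By (\ref{proj}), the increments $g_{i,t}:=z_{i,t+1}-\hat z_{i,t}$ satisfy $\|g_{i,t}\|\le2\alpha_c\theta\|\hat z_{i,t}\|$. Suppose that (\ref{rel}) holds at all times $t<k$. Then $\|g_{i,t}\|\le4\alpha_c\theta\|\bar z_t\|$, and hence
\begin{align}
\|\bar z_{t+1}-\bar z_t\|\le4\theta\|\bar z_t\|.\label{step}
\end{align}
This gives $\|\bar z_t\|\le(1-4\theta)^{t-k}\|\bar z_k\|$. Because the initial points coincide, Lemma \ref{l1} yields
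\[
\|z_{i,k}-\bar z_k\|=\Big\|\sum_{t<k}\sum_j(a_{ij}^{k:t+1}-\pi_{j,t+1})g_{j,t}\Big\|\le\frac{4N\varpi\alpha_c\theta}{1-4\theta-\xi}\|\bar z_k\|,
\]
which proves (\ref{rel}) by induction.

Put $K:=0$ if every $A_k$ has identical rows, and $K:=K_0$ otherwise. In both cases $\|\hat z_{i,k}-\bar z_k\|\le K\alpha_c\theta\|\bar z_k\|$. Let $w_{i,k}:=\pi_{i,k+1}\alpha_{i,k}$, and regard $B_{i,k}$ as a $2\times2$ diagonal matrix acting on $z$. Expanding the rotation and using (\ref{proj}), we obtain
\begin{align}
\bar z_{k+1}&=(I+\theta L_k+\theta^2H_k)\bar z_k+\epsilon_k,\qquad\|\epsilon_k\|\le(K\alpha_c^2\theta^2+C\theta^3)\|\bar z_k\|,\label{avg}\\
L_k&:=\sum_i\varsigma_iw_{i,k}B_{i,k}J,\qquad H_k:=-\frac12\sum_i\varsigma_i^2w_{i,k}B_{i,k},\nonumber
\end{align}
where $C$ does not depend on $\theta$.

Call $q>2$ \emph{supercritical} if, for some $\theta$ and some choice for agent $2$, there are $\eta>0$ and a continuous function $V$ on $\R^2$, positively homogeneous of degree $q$ and positive away from $0$, such that
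\begin{align}
\E_kV(\bar z_{k+2})\ge(1+\eta)V(\bar z_k)\quad\text{for all $k$ and all admissible $\Gamma$}.\label{grow}
\end{align}

\begin{lemma}\label{l8}
If $q$ is supercritical, there are $c_*,C_*>0$, independent of $\Gamma$, such that
\begin{align}
\Prob\Big(\max_{k\le C_*\ln T}\bar y_k^{(1)}\ge T\Big)\ge c_*T^{-q}\qquad\text{for all }T\ge2.\label{tail}
\end{align}
Moreover, (\ref{slow}) holds with $\gamma=q-2$ for a piecewise affine problem on $\R^{m+1}$ with $X^*=\{0\}$, and so $\gamma(\Sigma)\le q-2$.
\end{lemma}
\begin{proof}
For $R\ge2$, let $\tau$ be the first $j$ with $\|\bar z_{2j}\|\ge R$. By (\ref{step}), $\|\bar z_{2j}\|\le4R$ for $j\le\tau$. Stopping the submartingale $(1+\eta)^{-j}V(\bar z_{2j})$ at $\min\{j,\tau\}$ gives
\[
V(\bar z_0)\le CR^q\big(\Prob(\tau\le j)+(1+\eta)^{-j}\big).
\]
Hence $\Prob(\tau\le C\ln R)\ge cR^{-q}$ for suitable constants.

At time $2\tau$, agent $1$ activates the first block with conditional probability $p_1$. By (\ref{rel}) and (\ref{proj}), its projected point has $\|z'\|\ge R/4$, and therefore $y'^{(1)}\ge\theta^2R/4$. After such an activation,
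\[
\bar y^{(1)}_{2\tau+1}\ge\underline\pi\,\underline\alpha\,(\theta^2R/4-1).
\]
Choosing $R$ so that the right side equals $T$ proves (\ref{tail}).

Now take $n=1$ and $\Gamma(y)=y-\min\{1,\max\{y,0\}\}$. The operators are piecewise affine, and $X^*=\{0\}$ by (\ref{fix}). By (\ref{yup}), $\bar y_{k+1}\ge\bar y_k-1$. For large $k$, the event in (\ref{tail}) with $T=2k$ thus implies $D_k\ge\bar y_k\ge k$. This is (\ref{slow}), and Lemma \ref{l2} supplies Assumption \ref{a3}.
\end{proof}

It remains to find supercritical values of $q$.

\begin{lemma}\label{l9}
A number $q>2$ is supercritical in each of the following cases.
\begin{enumerate}
\item The sampling is single-block, $\alpha_{i,k}\equiv\alpha$, agent $2$ holds $F^-$, the pair $(\pi_{1,k},\pi_{2,k})$ alternates between $(u,v)$ and $(v,u)$, and
\begin{align}
(q-1)(u^2+v^2)+\frac2m(u-v)^2>\frac{2(u+v)}\alpha+8mK.\label{c1}
\end{align}
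\item The sampling is partial, all agents except the first hold $Id$, and
\begin{align}
\underline w\Big(\frac{(q-2)\underline w\sigma^2}{16}-\frac{(1-\underline w)\max\{p_1,p_2\}}2\Big)>\frac K{\sqrt{p_0}},\label{c2}
\end{align}
where $\underline w:=\inf_kw_{1,k}>0$ and $\sigma^2:=p_1p_2\,\E(b_1/p_1-b_2/p_2)^2>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V$ be $C^2$ away from $0$ and positively homogeneous of degree $q$. Suppose that $z^+=(I+\theta L+\theta^2H)z+\epsilon$, where $L,H$ are uniformly bounded random matrices and $\|\epsilon\|\le(K'\theta^2+C\theta^3)\|z\|$. Taylor's formula gives
\begin{align}
\E V(z^+)\ge{}&V(z)+\theta\langle\nabla V(z),\E Lz\rangle+\theta^2\Psi(z)-o(\theta^2)\|z\|^q,\label{tay}\\
\Psi(z):={}&\langle\nabla V(z),\E Hz\rangle+\tfrac12\E\langle Lz,\nabla^2V(z)Lz\rangle-K'\|\nabla V(z)\|\|z\|.\nonumber
\end{align}
The remainder is uniform as $\theta\to0$, by homogeneity and the uniform continuity of $\nabla^2V$ near the unit circle.

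1) Two steps of (\ref{avg}) have this form with $L=L_k+L_{k+1}$, $H=H_k+H_{k+1}+L_{k+1}L_k$, and $K'=2K\alpha^2$. Let $p:=1/m$ and $Z:=\mathrm{diag}(1,-1)$. Each activation matrix is an independent copy of $\frac{b_1+b_2}2I+\frac{b_1-b_2}2Z$. Its two coefficients are uncorrelated, and the second has mean $0$ and variance $p/2$. The mean rotations of the two steps cancel, since $\E L_{k+1}=-\E L_k=\pm\alpha p(u-v)J$. Thus $L=\zeta_1J+\zeta_2ZJ$ with centered, uncorrelated $\zeta_1,\zeta_2$, and
\[
\E\zeta_2^2=\alpha^2p(u^2+v^2),\qquad\E H=\big(\alpha^2p^2(u-v)^2-\alpha p(u+v)\big)I.
\]
Take the convex function $V(z):=|z^{(1)}+z^{(2)}|^q+|z^{(1)}-z^{(2)}|^q$. Since $ZJz=-(z^{(2)},z^{(1)})$, differentiation gives
\[
\langle\nabla V,z\rangle=qV,\qquad\langle ZJz,\nabla^2V\,ZJz\rangle=q(q-1)V,\qquad\|\nabla V\|\|z\|\le2qV.
\]
The term in $\zeta_1^2$ is nonnegative. Dropping it leaves
\[
\Psi\ge\frac{q\alpha^2p}2\Big((q-1)(u^2+v^2)+2p(u-v)^2-\frac{2(u+v)}\alpha-\frac{8K}p\Big)V.
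\]
The bracket is positive by (\ref{c1}), and $\E L=0$. Hence (\ref{tay}) gives (\ref{grow}) for small $\theta$.

2) Let $M:=\mathrm{diag}(p_1,p_2)$ and $w:=w_{1,k}$. In the variable $z=M^{-1/2}\bar z_k$, one step of (\ref{avg}) has the required form with
\[
L=w\sqrt{p_1p_2}\,BM^{-1}J,\qquad H=-wB/2,\qquad K'=K/\sqrt{p_0}.
\]
By homogeneity, let $z=(\cos\phi,\sin\phi)$. Then
\[
\E L=w\sqrt{p_1p_2}\,J,\qquad\E\|Lz\|^2=w^2\langle Mz,z\rangle,\qquad\E\langle z,Lz\rangle^2=\frac{w^2\sigma^2}8(1-\cos4\phi).
\]
For $V_0(z):=\|z\|^q$, the first-order term in (\ref{tay}) vanishes. Using $w^2\ge w\underline w$, we get
\[
\Psi\ge-\frac q2w(1-w)\langle Mz,z\rangle+\frac{q(q-2)}{16}w\underline w\sigma^2(1-\cos4\phi)-qK'.
\]
We remove the oscillating term with a perturbed test function, a standard device of stochastic averaging \cite{Kus}. In polar coordinates, let $V_1(z):=\|z\|^q\sin4\phi$. On the unit circle,
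\[
\E V_1(z^+)=V_1(z)+4\theta w\sqrt{p_1p_2}\cos4\phi+O(\theta^2).
\]
Define
\[
V:=V_0+\theta\,\frac{q(q-2)\underline w\sigma^2}{64\sqrt{p_1p_2}}\,V_1.
\]
The terms in $\cos4\phi$ now cancel. Since $w\ge\underline w$, we obtain $\E V(z^+)-V(z)\ge q\Delta\theta^2-o(\theta^2)$, where $\Delta>0$ is the difference between the two sides of (\ref{c2}). For small $\theta$ we also have $V_0/2\le V\le2V_0$. Applying this estimate twice proves (\ref{grow}) for $V(M^{-1/2}\,\cdot\,)$.
\end{proof}

{\em Proof of Theorem \ref{t2}:} Here $K=0$ and $(u,v)=(1-\delta,\delta)$. At $\delta=0$, condition (\ref{c1}) reads $q>2/\alpha+1-2/m$, which holds for $q=2+\gamma$. It therefore holds for all small $\delta>0$, and Lemmas \ref{l8} and \ref{l9} give (\ref{slow}). Taking $m=2$ and using Theorem \ref{t1}.2) proves (\ref{inf}).
\hfill\rule{2mm}{2mm}

{\em Proof of Theorem \ref{t3}:} Let $N\ge2$, so that $\pi_{i,k}=1/N$. For each $\beta\in(0,N)$ and all small $\alpha$, Lemmas \ref{l6} and \ref{l7} give $\gamma(\Sigma_\alpha)\ge2\beta/\alpha-2$. Conversely, (\ref{c1}) with $u=v=1/N$ and Lemma \ref{l8} give
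\[
\gamma(\Sigma_\alpha)\le\frac{2N}\alpha-1+4mKN^2.
\]
Since $K$ does not depend on $\alpha$, part 1) follows.

For $N=1$ we have $K=0$, $\underline w=\alpha$, $p_1=p_2=1/m$, and $\sigma^2=2/m$. Condition (\ref{c2}) becomes $q-2>4(1-\alpha)/\alpha$. Lemma \ref{l8} and Theorem \ref{t1}.2) then prove 2).
\hfill\rule{2mm}{2mm}

{\em Proof of Theorem \ref{t4}:} Condition (\ref{c2}) holds for all large $q$. Lemma \ref{l8} and Theorem \ref{t1}.3) therefore prove 1). For 2), keep such a $q$ and the corresponding $\theta,c_*,C_*$, and take $n=2$. We use the freedom to choose $\Gamma$ after (\ref{tail}) is known.

For $j\ge1$, define
\[
\Pi_j:=\{y:y^{(2)}\ge j(y^{(1)}-j)\},\qquad\Gamma_j(y):=y+\min\{1,d_{\Pi_j}(y)\}\frac{(-j,1)}{\sqrt{1+j^2}}.
\]
The map $\Gamma_j$ fixes $0$. It is nonexpansive, since it changes only the coordinate normal to $\Pi_j$, by a continuous function with slopes $0$ and $1$. If it moves a point $y\in\R^2_+$ to $\tilde y\neq y$, then
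\begin{align}
0\le\tilde y^{(2)}\le j(\tilde y^{(1)}-j).\label{move}
\end{align}
In particular $\tilde y\in\R^2_+$, so $\Gamma_j$ is admissible.

For $r\ge1$, put $T_r:=1+r+(1+r^2)((r+1)^2+r+3)$. Choose strictly increasing integers $k_r\ge C_*\ln T_r$ such that $\rho_k\le c_*T_r^{-q}$ for all $k\ge k_r$. Define
\[
\Gamma:=\sum_{j\ge1}\lambda_j\Gamma_j,\qquad\lambda_j:=\frac{2^{-j}}{2jk_j}\ \ (j\ge2),\qquad\lambda_1:=1-\sum_{j\ge2}\lambda_j>0.
\]
Then $\Gamma$ is admissible and $2r\sum_{j>r}\lambda_j\le1/k_{r+1}$. Every nonzero displacement $\Gamma_j(y)-y$ has a positive second coordinate, so $Fix(\Gamma)=\cap_j\Pi_j$.

To verify Assumption \ref{a2}, fix a closed ball centered at $0$. The boundaries of the $\Pi_j$ recede to infinity. Replacing all but finitely many $\Gamma_j$ by $Id$ therefore gives a piecewise affine nonexpansive operator $\tilde F$ that equals $F^+$ on the ball. Since $0\in Fix(\tilde F)$, the projection onto $Fix(\tilde F)$ maps the ball into itself, and hence into $Fix(F^+)=X^*$. Lemma \ref{l2} for $\tilde F$ now gives (\ref{pr}) on the ball.

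Finally, let $k_r\le k\le k_{r+1}$, and consider the functionals
\[
\ell(y):=y^{(1)}+ry^{(2)},\qquad\ell'(y):=y^{(2)}-ry^{(1)}.
\]
Both have norm at most $2r$. For $j\le r$ and $y\in\R^2_+$, we have $\ell(\Gamma_j(y))\ge\ell(y)$, and (\ref{move}) gives $\ell'(\Gamma_j(y))\le\max\{\ell'(y),0\}$. The terms with $j>r$ contribute at most $1/k_{r+1}$. Thus, for $\mu\ge0$,
\[
\ell(\Gamma(y+\mu e_1))\ge\ell(y)-\frac1{k_{r+1}},\qquad\ell'(\Gamma(y+\mu e_1))\le\max\{\ell'(y),0\}+\frac1{k_{r+1}}.
\]
By (\ref{yup}), $\ell(\bar y_t)$ falls by at most $1/k_{r+1}$ per step, and $\ell'(y_{i,t})\le t/k_{r+1}$ for all $i,t$. On the event in (\ref{tail}) with $T=T_r$, it follows that $\ell(\bar y_k)\ge T_r-1$ and $\ell'(\bar y_k)\le1$. These two bounds imply $\bar y_k^{(1)}\ge(r+1)^2+r+3$, and then
\[
(r+1)(\bar y_k^{(1)}-r-1)-\bar y_k^{(2)}\ge\bar y_k^{(1)}-(r+1)^2-1\ge r+2\ge\sqrt{1+(r+1)^2}.
\]
Hence $D_k\ge d_{\Pi_{r+1}}(\bar y_k)\ge1$ with probability at least $c_*T_r^{-q}\ge\rho_k$. This covers every $k\ge k_1$.
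\hfill\rule{2mm}{2mm}

\section{Conclusion}\label{s6}

Under power regularity within unit distance of the solution set, the worst-case mean-square rate of the D-BKM iteration with partial sampling is a power law. For uniform sampling and relaxation parameter $\alpha$, the best exponent valid for all schemes is $2(1-\alpha)/\alpha$. For single-block sampling on a given doubly stochastic network with $N\ge2$, it is asymptotic to $2N/\alpha$ as $\alpha\to0$. Bounded power regularity alone gives linear convergence along almost every path, but no rate in mean square. We have not determined the exact exponent for a single agent, where a factor of two remains, nor the sharp dependence on unequal activation probabilities.

\end{document}
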